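# Popular Edges with Critical Nodes: A Short Proof by Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G=(A\cup B,E)$ be a bipartite graph in which every vertex ranks its neighbours strictly, and let $C$ be a set of critical nodes. A matching is *feasible* if it covers $C$. It is a *popular feasible matching* if, in addition, no feasible matching beats it in a vote of the vertices. Chatterjee and Nimbhorkar showed, for $C\subseteq A$, that every edge of a popular feasible matching lies in a minimum size popular feasible matching or in a dominant feasible matching.

We give a short proof of this theorem. We round an integral dual certificate to a single parity, truncate preference lists at the rounded values, and take any stable matching of what remains. The only results used without proof are the theorems of Egerváry and of Gale and Shapley. The proof allows critical nodes on both sides. It also applies to matchings that cover as many critical nodes as possible when $C$ cannot be covered.

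## 1 Introduction

A *marriage instance* is a bipartite graph $G=(A\cup B,E)$ of men $A$ and women $B$, together with a strict ranking by each vertex of its neighbours. Being unmatched is worse than having any partner. An edge *blocks* a matching if both its endpoints would rather use it than keep their present assignments, and a matching with no blocking edge is *stable*. Popularity relaxes stability by comparing whole matchings. In an election between two matchings, each vertex votes for the one that gives it the better assignment, and abstains if the two assignments agree.

**Definition 1 (Popular matching).** Let $\mathcal F$ be a family of matchings. A matching $M\in\mathcal F$ is *popular in $\mathcal F$* if no $N\in\mathcal F$ receives more votes than $M$ in their election.

**Definition 2 (Dominant matching).** A matching $M$ is *dominant in $\mathcal F$* if it is popular in $\mathcal F$ and receives strictly more votes than every $N\in\mathcal F$ with $|N|>|M|$.

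In applications with lower quotas, such as staffing rural hospitals, some vertices must be matched. These vertices determine the family $\mathcal F$.

**Definition 3 (Feasible and critical matchings).** Let $C\subseteq A\cup B$ be a set of *critical nodes*. A matching is *feasible* if it covers $C$, and *critical* if it covers as many nodes of $C$ as possible. A *popular feasible matching* or *dominant feasible matching* is one that is popular or dominant, respectively, in the family of feasible matchings. *Popular critical* and *dominant critical* matchings are defined in the same way.

The *popular edge problem* asks whether a given edge lies in some popular feasible, or popular critical, matching.

### 1.1 Our contributions

We give a new proof of the following theorem. Its first assertion, for $C\subseteq A$, is the main theorem of Chatterjee and Nimbhorkar [1].

**Theorem 4.** *Let $G=(A\cup B,E)$ be a marriage instance, $C\subseteq A\cup B$ and $e\in E$. Some popular feasible matching contains $e$ if and only if some minimum size popular feasible matching or some dominant feasible matching contains $e$. The same holds with "critical" in place of "feasible".*

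If $G$ has a feasible matching, the feasible and critical matchings coincide. Otherwise the first assertion is vacuous. We therefore work with critical matchings throughout. The proof also recovers the polynomial-time solvability shown in [1], in this wider setting.

**Corollary 5.** *For a marriage instance on $n$ vertices and any $C\subseteq A\cup B$, both versions of the popular edge problem can be solved in $O(n^2|E|)$ time.*

### 1.2 Overview of our proof

The proof has three steps.

1. Every popular critical matching has an integral certificate $y$, indexed by the vertices. A certificate with only even entries forces minimum size, and one with only odd entries forces dominance.
2. For each parity $p\in\{0,1\}$ there is a multigraph $G_p$ whose stable matchings yield certificates with all entries of parity $p$.
3. Given a matching $M$ with certificate $y$, we round $y$ down to parity $p$ and truncate the lists of $G_p$ there. Every stable matching of the truncated instance is stable in $G_p$, and keeps each edge of $M$ on which $y$ already had parity $p$.

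Theorem 4 follows by choosing $p$ to be the parity of $y$ on $e$.

### 1.3 Related Results

Stable matchings are due to Gale and Shapley [7], and popularity to Gärdenfors [9]. Cseh and Kavitha [2] proved that, without critical nodes, every popular edge lies in a stable or a dominant matching. The plan of keeping one part of a popular matching and recomputing the rest is theirs. Existence of popular solutions under covering constraints was established in [11, 14, 17, 18], by proposal algorithms or reductions with many levels. Critical matchings in the sense of Definition 3 were studied by Kavitha [14].

Steps 1 and 2 adapt known ideas, and we prove them in full in the form we need. Dual certificates for popularity come from Kavitha, Mestre and Nasre [16] and Kavitha [12]. For $C=\emptyset$, the link between entries $0$ and stability, and between entries $\pm1$ and dominance, appears in [4, 5]. Kavitha [13] used certificates to lift popular maximum matchings to stable matchings of an auxiliary instance. Levels are represented by parallel edges in, for example, the work of Kavitha and Makino [15]. Step 3 is the part that is, to our knowledge, new.

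**A comparison with [1]:** The proof in [1] computes levels by an iterative algorithm and analyses size-increasing and size-reducing alternating paths. It then splits the instance into three parts, studies the edges between the parts, and tracks the levels through two different proposal procedures. Here the levels are given by bipartite matching duality. The path analysis, the partition and both procedures are replaced by Theorem 11. Its proof treats the two parities together and rests on one observation: a vertex that is somebody's first choice is matched in every stable matching. We use no lemma of [1] or [2]. For $C=\emptyset$ we have $G_0=G$, so the argument also reproves the theorem of [2].

### 1.4 Organization of the paper

Section 2 introduces the certificates and the multigraphs $G_0,G_1$. Section 3 contains the rounding argument and the proofs of Theorem 4 and Corollary 5.

## 2 The Reductions

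Write $V=A\cup B$ and $n=|V|$. For a matching $M$, let $V(M)$ be the set of matched vertices and $M(u)$ the partner of $u$. If $u$ is unmatched, put $M(u)=\bot$, a symbol that every vertex ranks last. For a real-valued function $h$ and a set $X$, we write $h(X)$ for the sum of $h$ over $X$.

Let $\mathrm{vote}_u(v,v')$ be $1$ if $u$ prefers $v$ to $v'$, be $-1$ if $u$ prefers $v'$ to $v$, and be $0$ if $v=v'$. For $(u,v)\in E$ put
$$w_M(u,v)=\mathrm{vote}_u(v,M(u))+\mathrm{vote}_v(u,M(v)).$$
This number is always even, and it is $0$ on the edges of $M$.

We use two classical theorems.

- **Egerváry** [3; 19, Chapter 17]. For nonnegative integer edge weights $g$ on a bipartite graph, there are nonnegative integers $\pi_u$, one for each vertex, such that $\pi_u+\pi_v\ge g(u,v)$ on every edge and $\sum_u\pi_u$ is the maximum weight of a matching.
- **Gale–Shapley** [7]. A finite bipartite multigraph in which each vertex strictly ranks its incident edges has a stable matching. Parallel edges make no difference to the usual proof: men propose along edges, and each woman holds the best edge proposed to her. See also [6].

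### 2.1 Certificates

Give each vertex an even *bonus*: $\beta_u=2n$ if $u\in C$, and $\beta_u=0$ otherwise.

**Definition 6 (Certificate).** A *certificate* for a matching $M$ is a vector $y\in\mathbb Z^V$ such that:

- **(C1)** $y_u+y_v\ge w_M(u,v)$ for all $(u,v)\in E$, and $y_u+y_v=0$ for all $(u,v)\in M$;
- **(C2)** $y_u\ge-\beta_u-1$ for all $u\in V$, and $y_u\le-\beta_u$ for all $u\notin V(M)$.

**Lemma 7.** *A matching $M$ is a popular critical matching if and only if it has a certificate. If it has a certificate with only even entries, it is a minimum size popular critical matching. If it has one with only odd entries, it is a dominant critical matching.*

*Proof.* For any matching $N$, define
$$D(N)=\sum_{u\in V}\mathrm{vote}_u(N(u),M(u))+\beta(V(N))-\beta(V(M)).$$
The sum of votes has absolute value at most $n$. So $D(N)$ is positive if $N$ covers more critical nodes than $M$, and negative if it covers fewer. In the remaining case $D(N)$ is the margin of $N$ over $M$ in their election. Hence $M$ is a popular critical matching if and only if $D(N)\le0$ for every matching $N$.

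Let $X=V(N)\setminus V(M)$ and $Y=V(M)\setminus V(N)$. The votes of $V(N)$ add up to $w_M(N)$, each vertex of $Y$ votes $-1$, and all other vertices abstain. Thus
$$D(N)=w_M(N)+\beta(X)-\beta(Y)-|Y|.\tag{1}$$

Suppose $M$ is a popular critical matching. Put $\mu_u=\beta_u+1$ for $u\in V(M)$ and $\mu_u=\beta_u$ otherwise, and let
$$g(u,v)=w_M(u,v)+\mu_u+\mu_v.$$
These weights are nonnegative, because only a vertex of $V(M)$ can contribute $-1$ to $w_M$. By (1), $g(N)-g(M)=D(N)\le 0$ for all $N$, so $M$ has maximum weight. Egerváry's vector $\pi$ then satisfies
$$g(M)\le\pi(V(M))\le\pi(V)=g(M).$$
Hence $\pi_u+\pi_v=g(u,v)$ on $M$, and $\pi$ vanishes outside $V(M)$. It follows that $y=\pi-\mu$ is a certificate.

Conversely, let $y$ be a certificate for $M$. By (C1), $y(V(M))=0$ and $w_M(N)\le y(V(N))=y(X)-y(Y)$. So (1) gives
$$D(N)\le\sum_{u\in X}(y_u+\beta_u)+\sum_{u\in Y}(-y_u-\beta_u-1).\tag{2}$$
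Every summand is at most $0$ by (C2). Thus $M$ is a popular critical matching.

If all entries of $y$ are even, the summands over $Y$ are odd, and so negative. Since $|N|<|M|$ implies $Y\neq\emptyset$, every smaller critical matching loses to $M$ and is not popular among critical matchings. If all entries are odd, the summands over $X$ are negative. Since $|N|>|M|$ implies $X\ne\emptyset$, every larger critical matching loses to $M$. ∎

### 2.2 Reduction from $G$ to $G_p$

Fix $p\in\{0,1\}$.

- **Offers.** An *offer* to $u$ is a pair $(k,v)$, where $k$ is an integer of parity $p$ and $v$ is a neighbour of $u$ or $\bot$. Offers to $u$ are ordered lexicographically: a larger $k$ is better, and ties are broken by the ranking of $u$. The *outside offer* of $u$ is $o_u=(-\beta_u-p,\bot)$.
- **Copies.** An edge $(u,v)\in E$ has one *copy* for each integer $k$ of parity $p$. This copy offers $(k,v)$ to $u$ and $(-k,u)$ to $v$.
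- **The multigraph $G_p$.** Its vertex set is $V$. Its edges are the copies that offer both endpoints more than their outside offers, that is, those with $-\beta_u-p\le k\le\beta_v+p$. Each vertex ranks its incident copies by what they offer it.

Each edge of $G$ has $O(n)$ copies in $G_p$. The *image* of a matching in $G_p$ is the matching in $G$ obtained by replacing each copy with its original edge.

### 2.3 Correctness of the reduction

The next lemma connects the inequalities in (C1) with blocking edges.

**Lemma 8.** *Let $M$ be a matching in $G$, let $(u,v)\in E\setminus M$, and let $s,t$ be integers of parity $p$. The following are equivalent.*

1. *Some copy of $(u,v)$, not necessarily in $G_p$, offers $u$ more than $(s,M(u))$ and offers $v$ more than $(t,M(v))$.*
2. $s+t\le w_M(u,v)-2$.

*Proof.* Put $s'=s+1-\mathrm{vote}_u(v,M(u))$. This is $s$ if $u$ prefers $v$ to $M(u)$, and $s+2$ otherwise. So the offer $(k,v)$ is better than $(s,M(u))$ exactly when $k\ge s'$. Define $t'$ in the same way for $v$. The first statement asks for a $k$ of parity $p$ with $s'\le k\le-t'$. As $s'$ has parity $p$, one exists exactly when $s'+t'\le0$. This is the second statement. ∎

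**Lemma 9.** *The image $N$ of a stable matching $S$ in $G_p$ has a certificate whose entries all have parity $p$.*

*Proof.* Define $z_u$ by letting $(z_u,N(u))$ be the offer that $u$ receives in $S$, or $o_u$ if $u$ is unmatched. Then $z$ has parity $p$, satisfies (C2), and has $z_u+z_v=0$ on $N$.

Suppose $z_u+z_v<w_N(u,v)$ for some edge $(u,v)\notin N$. Both sides are even, so they differ by at least $2$. By Lemma 8, some copy offers $u$ more than $(z_u,N(u))\ge o_u$ and offers $v$ more than $(z_v,N(v))\ge o_v$. That copy lies in $G_p$ and blocks $S$, a contradiction. ∎

**Remark 10.** We do not need every minimum size popular critical matching to be an image from $G_0$, and this can fail. Take $K_{2,2}$ with $C=\emptyset$, where both men rank $b_1$ first and both women rank $a_1$ first. The matching $\{(a_1,b_2),(a_2,b_1)\}$ has the certificate $y_{a_1}=y_{b_1}=1$, $y_{a_2}=y_{b_2}=-1$. It has minimum size among popular matchings, since any smaller matching can be extended. Yet $(a_1,b_1)$ blocks it in $G_0=G$. The instance $G'$ of [1] also equals $G$ here, so the surjectivity statement in Theorem 9 of the arXiv version of [1] does not hold as written. Theorem 4 and Corollary 5 do not depend on that statement.

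## 3 The Popular Edge Algorithm

Both Theorem 4 and the algorithm follow from one result.

**Theorem 11 (Rounding).** *Let $y$ be a certificate for a matching $M$, and let $p\in\{0,1\}$. Then $G_p$ has a stable matching whose image contains every edge $(u,v)\in M$ for which $y_u$ has parity $p$.*

We prove it in Section 3.1, after deducing the main theorem.

*Proof of Theorem 4.* The "if" direction holds by definition. For the converse, let $e=(u,v)$ lie in a popular critical matching $M$. By Lemma 7, $M$ has a certificate $y$. Let $p$ be the parity of $y_u$. By Theorem 11 and Lemma 9, $e$ lies in a matching $N$ that has a certificate with all entries of parity $p$. By Lemma 7, $N$ is a minimum size popular critical matching if $p=0$, and a dominant critical matching if $p=1$. ∎

### 3.1 Rounding Method

*Proof of Theorem 11.* Let $y_u^-$ and $y_u^+$ be $y_u$ rounded down and up, respectively, to an integer of parity $p$. Both equal $y_u$ when $y_u$ has parity $p$. Since $\beta_u$ is even, (C2) gives
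$$y_u^+\ge-\beta_u-p\quad\text{for all }u,\qquad\quad y_u^-\le-\beta_u-p\quad\text{for }u\notin V(M).\tag{3}$$

Define the *floor* of $u$ to be the offer
$$f_u=(y_u^-,M(u)).$$
Let $H$ be the subgraph of $G_p$ formed by the copies that offer each endpoint at least its floor. Let $S$ be any stable matching of $H$. We show that $S$ has the required properties. Call $u$ *demanding* if $f_u>o_u$.

**Claim.** *A demanding vertex $u$ has a partner $v$ in $M$. The copy $c_u$ of $(u,v)$ that offers $u$ exactly $f_u$ lies in $H$, and it is the first choice of $v$ in $H$.*

*Proof of the claim.* By (3), a vertex unmatched in $M$ is not demanding, so $v$ exists. Since $y_v=-y_u$, the copy $c_u$ offers $v$ the pair $(-y_u^-,u)=(y_v^+,M(v))$. This is at least $f_v$, and it exceeds $o_v$ by (3). So $c_u$ lies in $H$.

Suppose $v$ prefers to $c_u$ some copy $c$ of an edge $(v,x)$, with $c$ in $H$. If $x=u$, then $c$ offers $u$ less than $f_u$, which is impossible in $H$. So $x\neq u$, and $(v,x)\notin M$. Now $c$ offers $v$ more than $(y_v^+,M(v))$. It offers $x$ at least $f_x=(y_x^-,M(x))$, and in fact more, because $M(x)\ne v$. Lemma 8 gives
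$$y_v^++y_x^-\le w_M(v,x)-2.$$
But (C1) gives $y_v^++y_x^-\ge y_v+y_x-1\ge w_M(v,x)-1$. This contradiction proves the claim.

**$S$ is stable in $G_p$.** Every demanding vertex $u$ is matched in $S$, since otherwise $c_u$ would block $S$ in $H$. Consider a copy that lies in $G_p$ but not in $H$. It offers some endpoint $u$ more than $o_u$ and less than $f_u$. Then $u$ is demanding, so it receives at least $f_u$ in $S$. Hence this copy does not block $S$.

**$S$ keeps the required edges.** Let $(u,v)\in M$, where $y_u$, and hence also $y_v=-y_u$, has parity $p$. Rounding changes neither value, so $f_u=(y_u,v)$ and $f_v=(y_v,u)$, and both vertices are demanding by (3). The copies $c_u$ and $c_v$ coincide. By the claim, this copy is the first choice in $H$ of both its endpoints, so it belongs to $S$. ∎

### 3.2 Testing an edge

*Proof of Corollary 5.* By Lemmas 7 and 9 and Theorem 11, an edge $e=(a,b)$ with $b\in B$ lies in a popular critical matching if and only if one of its copies lies in a stable matching of $G_0$ or $G_1$.

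We check each copy $c$ of $e$ in $G_p$ with the standard stable edge test [10, Section 2.2.2]. Delete the edges that $b$ ranks below $c$, run the men-proposing Gale–Shapley algorithm, and accept if the output contains $c$. The test relies on two standard facts, which also hold in multigraphs [6, 8, 10]. All stable matchings cover the same vertices, and the men-proposing algorithm gives each woman her worst assignment over all stable matchings.

If the output contains $c$, no deleted edge blocks it, so it is stable in $G_p$. Conversely, a stable matching of $G_p$ that contains $c$ remains a stable matching after the deletion. By the two facts, the output then matches $b$ along an edge no better than $c$, and this edge must be $c$.

There are $O(n)$ copies to test, and each test takes $O(n|E|)$ time. For the feasible version, we also check that the accepted matching covers $C$. Its image is critical, so this happens exactly when $G$ has a feasible matching. ∎
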